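# Pruning Sparse Causal Models is NP-hard without Faithfulness, and Needs Exponential Neighborhoods with It

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse Bayesian network that fits a distribution is easy to simplify: if some strictly simpler network also fits, then so does one of polynomially many neighbors. We show that causal models with latent confounders have no such property, even at bounded node degree. First, when faithfulness is not assumed, it is NP-hard to decide whether a given Markov model has a Markov proper submodel, even with an independence oracle. Second, when faithfulness does hold, a list of candidates computed from the current model alone must in the worst case have size $2^{\Omega(N)}$ to contain a Markov model with fewer edges. The candidates may differ from the current model in any way. Thus no polynomial set of search operators gives causal models the guarantee that greedy equivalence search has for Bayesian networks, although the FCI+ algorithm learns the same faithful instances in polynomial time.

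## 1 Introduction

Causal discovery rests on Occam's razor: a model is rejected if a strictly simpler one explains the same observations (Pearl and Verma, 1991). Score-based search turns this principle into an algorithm. It holds a model that fits, inspects a list of alternatives, and moves to a simpler one if it can.

Claassen, Mooij and Heskes (2013) proved that a faithful causal model of bounded degree can be learned in polynomial time, even with latent variables and selection bias. They contrasted this with the NP-hardness of finding a Bayesian network with the fewest parameters (Chickering et al., 2004). Their algorithm, FCI+, is constraint-based, and they asked whether a polynomial score-based method exists as well.

In a weak sense one does. An independence test is a comparison between a complete DAG and the same DAG with one arc removed, so a method that may score arbitrary models can imitate FCI+. The substantial question is whether a causal model can be found by successively improving it. For Bayesian networks the answer is yes (Chickering and Meek, 2015).

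In this paper we show that the step from a model to a better one is hard for causal models, in two settings where it is easy for Bayesian networks. For this task the comparison made by Claassen et al. is reversed.

**Graphical causal models**

We use the terminology of Richardson and Spirtes (2002) for ancestral graphs, maximal ancestral graphs (MAGs) and $m$-separation. Nodes joined by $\leftrightarrow$ are *spouses*. A node $X$ is *anterior* to $Y$ if $X=Y$, or if there is a path from $X$ to $Y$ whose edges are all undirected or directed towards $Y$. Every ancestral graph can be completed to a MAG with the same separations.

We write $\mathcal I(\mathcal M)$ for the separations of a graph $\mathcal M$, $|\mathcal M|$ for its number of edges, and $\mathcal I(p)$ for the conditional independencies of a distribution $p$. The graph is *Markov* for $p$ if $\mathcal I(\mathcal M)\subseteq\mathcal I(p)$, and $p$ is *faithful* to it if equality holds. A *proper submodel* of $\mathcal H$ is a MAG $\mathcal M$ with $\mathcal I(\mathcal H)\subsetneq\mathcal I(\mathcal M)$.

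Our constructions use no selection bias. The competing models $\mathcal M$ are arbitrary MAGs, and may be dense or contain undirected edges.

**C-PRUNE**

One application of Occam's razor is the following problem, **C-PRUNE**.

INSTANCE: An independence oracle for a distribution $p$ over $N$ variables, and a MAG $\mathcal H$ of degree $\le k$ that is Markov for $p$.

TASK: Decide whether some proper submodel of $\mathcal H$ is Markov for $p$.

If $p$ is faithful to a MAG, then FCI+ solves this problem. In general it is intractable.

**Theorem 1.** There is a constant $k$ for which C-PRUNE is NP-hard. This holds for discrete distributions, not assumed faithful or strictly positive, with a bounded number of states per variable and an oracle computable in polynomial time.

For faithful distributions we ask how many alternatives a search must inspect. Call $\mathcal M$ an *improvement* on a Markov model $\mathcal H$ if it is Markov and $|\mathcal M|<|\mathcal H|$. It need not be a submodel. For Gaussian data these are the models whose BIC advantage over $\mathcal H$ tends to infinity with the sample size.

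**Theorem 2.** There are constants $k$ and $\gamma>0$ such that for infinitely many $N$ there are a MAG $\mathcal H$ of degree $\le k$ on $N$ nodes and a finite family of Gaussian distributions with the following properties.

1. $\mathcal H$ is Markov for every member of the family.
2. Every member is faithful to a MAG of degree $\le k$ with at most $|\mathcal H|-\gamma N$ edges.
3. Every MAG with fewer edges than $\mathcal H$ is Markov for at most a fraction $2^{-\gamma N}$ of the members.

A *neighborhood rule* assigns a list of MAGs to each MAG, without looking at the data. A *run* moves to an improvement on the current list for as long as there is one.

**Corollary 1.** Let $k,\gamma,N$ be as in Theorem 2, and take any neighborhood rule whose lists have fewer than $2^{\gamma N}$ entries. Then for some Gaussian distribution faithful to a MAG of degree $\le k$, some run from the complete graph stops outside the true equivalence class.

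The rule need not be local or efficiently computable.

## 2 Why pruning Bayesian networks is easy

Chickering (2002) proved Meek's conjecture: if one DAG is a submodel of another, it can be turned into the other by covered arc reversals and arc additions. Consider the last addition in such a sequence. It shows that if a DAG $\mathcal H$ has a proper DAG submodel that is Markov for $p$, then it has one obtained by deleting a single arc from a DAG equivalent to $\mathcal H$.

At degree $\le k$ these deletions are described by at most $2^kkN$ operators of greedy equivalence search (GES), and each is checked with one oracle call. So the DAG version of C-PRUNE is polynomial for *every* distribution. This is consistent with Chickering et al. (2004), whose result concerns the number of parameters and not inclusion.

For distributions faithful to a DAG of bounded in-degree, Chickering and Meek (2015) give a neighborhood rule with polynomial lists at all states, including dense ones. With this rule *every* run from the complete graph ends in the true class. Corollary 1 excludes exactly this guarantee for MAGs.

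### Search over causal models

Greedy searches over MAGs have been proposed by Triantafillou and Tsamardinos (2016), Bernstein et al. (2020), Claassen and Bucur (2022), and Hu and Evans (2024). Zhang and Spirtes (2005) characterized the moves within one equivalence class. The extension of Meek's conjecture to nested MAGs is listed as open by Squires and Uhler (2022), and is assumed by Hu and Evans (2024).

Our construction contradicts that extension. A counterexample alone, however, would only rule out one set of operators. Larger moves or global reorientations might still give a polynomial search. Theorems 1 and 2 place no restriction on the form of a move.

## 3 Locked causal models

We build a sparse model out of *cells*. Each cell has some redundant edges, but removing any of them forces removals in other cells. In each of those there is a binary choice of which edge to remove. Pruning therefore requires many choices to be made correctly at once. All lemmas are proved in the Appendix.

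### 3.1 Two rules

In a MAG $\mathcal M$, write $X\preceq Y$ if $X$ is anterior to $Y$. We use two standard consequences of maximality.

**Lemma 1.** Let $X$ and $Y$ be nonadjacent in $\mathcal M$.

(1) They are separated by the set of all other nodes $Z$ with $Z\preceq X$ or $Z\preceq Y$.

(2) There is no path $\langle X,a,b,Y\rangle$ with $a\preceq Y$, $a\not\preceq X$, $b\preceq X$ and $b\not\preceq Y$.

The crossed ancestry in rule (2) also underlies the $D$-sep links of Claassen et al. (2013). Here it serves as a lock: one new ancestral relation can be added only if an edge elsewhere is removed.

### 3.2 The construction

**Definition 1.** A **cell system** is a directed graph without loops, whose vertices are called cells. Write $Suc(i)$ for the successors of cell $i$. Every cell has a successor and a predecessor, and no arc joins two successors of the same cell.

Cell $i$ has *lower nodes* $s_i,c_i^0,c_i^1,h_i,u_i,v_i$. The nodes $c_i^0,c_i^1$ are its **twins**. For $\tau\in\{0,1\}$ and $j\in Suc(i)$ there are edges

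$$h_i\to c_i^\tau,\qquad c_i^0\leftrightarrow c_i^1,\qquad v_i\leftrightarrow c_i^\tau\leftrightarrow s_i\leftrightarrow u_i,\qquad s_i\leftrightarrow c_j^\tau .$$

Each of these six nodes $x$ also has two spouses $z(x),z'(x)$ of its own, called **probes**. Probes count as lower nodes of the same cell.

A cell system may in addition specify **links**. A link is a bidirected edge between twins of two different cells that have no common predecessor. Distances between cells are measured along arcs and links, ignoring direction.

Let $Sp(\mathbf X)$ be the set of lower nodes that are a spouse of some node in $\mathbf X$. It may overlap $\mathbf X$. Put

$$\mathbf C_i=\{s_i,c_i^0,c_i^1\},\qquad \mathbf C_i^+=\bigcup_{j\in Suc(i)}\mathbf C_j,\qquad \mathbf h_i^+=\{h_j:j\in Suc(i)\},$$

$$\mathbf s_i^-=\{s_l:i\in Suc(l)\},\qquad \mathbf u_i^-=\{u_l:i\in Suc(l)\},$$

$$\mathbf E_i=Sp(\{s_i\}\cup\mathbf C_i^+),\qquad \mathbf F_i=Sp(\mathbf C_i).$$

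Then $\mathbf C_i\cup\mathbf C_i^+\subseteq\mathbf E_i$ and $v_i\notin\mathbf E_i$. The set $\mathbf F_i$ contains $\mathbf C_i$, $\mathbf s_i^-$, $v_i$ and the twins of all successors. Neither set contains an $h$-node.

Cell $i$ also has four *upper nodes* $W_i,A_i,B_i,D_i$. Its **protected pairs** are

$$(A_i,B_i),\qquad (D_i,B_i),\qquad (W_i,D_j),\ (A_i,D_j)\quad\text{for } j\in Suc(i).$$

**Definition 2.** The **locked model** $\mathcal H$ has the lower edges above and the edges in the following table.

| Node | Parents | Lower spouses |
|---|---|---|
| $W_i$ | $\mathbf C_i^+\cup\mathbf h_i^+$ | $\mathbf E_i\setminus\mathbf C_i^+$ |
| $A_i$ | $\mathbf C_i^+\cup\mathbf h_i^+\cup\{W_i\}$ | $\mathbf E_i\setminus\mathbf C_i^+$ |
| $B_i$ | $\{v_i\}$ | $\mathbf E_i\cup\{h_i\}\cup\mathbf h_i^+$ |
| $D_i$ | $\{s_i,h_i\}\cup\mathbf u_i^-$ | $(\mathbf F_i\setminus\{s_i\})\cup\mathbf h_i^+$ |

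Any two upper nodes whose cells are at distance $\le3$ are spouses, unless they form a protected pair or are the ends of an arc $W_i\to A_i$.

**Definition 3.** A **key** $\sigma$ assigns a bit $\sigma_i$ to each cell. The graph $\mathcal G_\sigma$ has the same lower edges as $\mathcal H$, and the edges in the following table.

| Node | Parents | Lower spouses |
|---|---|---|
| $W_i$ | $\{s_i\}$ | $\mathbf E_i\setminus\mathbf C_i$ |
| $A_i$ | $\mathbf C_i^+\cup\mathbf h_i^+\cup\{W_i,s_i\}$ | $\mathbf E_i\setminus(\mathbf C_i^+\cup\{s_i\})$ |
| $B_i$ | $\{v_i,W_i\}$ | $\big(\mathbf E_i\setminus(\mathbf C_i^+\cup\{s_i,c_i^{\sigma_i}\})\big)\cup\{h_i\}\cup\mathbf h_i^+$ |
| $D_i$ | $\{s_i,h_i,c_i^{\sigma_i}\}\cup\mathbf u_i^-$ | $\big(\mathbf F_i\setminus(\mathbf C_i\cup\mathbf s_i^-)\big)\cup\mathbf h_i^+$ |

Between upper nodes it agrees with $\mathcal H$, except that $W_i\to B_i$ is directed and $W_i,D_i$ are nonadjacent.

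Only two edges per cell depend on the key:

$$c_i^{\sigma_i}\to D_i\qquad\text{and}\qquad c_i^{1-\sigma_i}\leftrightarrow B_i. \tag{1}$$

Deleting them leaves a graph $\mathcal G_\cap$ that is the same for all keys. If each cell meets a bounded number of arcs and links, then all these graphs have bounded degree.

**Lemma 2.** $\mathcal H$ is a MAG. For every key, $\mathcal G_\sigma$ is ancestral and $\mathcal I(\mathcal H)\subseteq\mathcal I(\mathcal G_\sigma)$. Moreover, $\mathcal G_\sigma$ separates $s_i$ from $B_i$ given $\{W_i,v_i\}$ in every cell, so the inclusion is strict.

### 3.3 Opening a cell

Both theorems use the same list of dependencies.

**Definition 4.** A distribution over the nodes of $\mathcal H$, and possibly further variables, is **locking** if the following hold for every conditioning set $\mathbf Z$ that excludes the two nodes tested.

- (L1) Nodes that are $m$-connected given $\mathbf Z$ in $\mathcal G_\cap$ are dependent given $\mathbf Z$. Further variables are treated as isolated nodes of $\mathcal G_\cap$.
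- (L2) If $j\in Suc(i)$ and $\mathbf Z$ contains no twin of $j$, then given $\mathbf Z$ the node $D_j$ is dependent on each of $c_j^0,c_j^1,s_i,W_i$. If also $s_i\in\mathbf Z$, it is dependent on $z(s_i)$.

A distribution faithful to $\mathcal G_\sigma$ is locking. The paths for (L2) all start with $D_j\leftarrow c_j^{\sigma_j}$.

The adjacencies of $\mathcal H$ that are absent from $\mathcal G_\cap$ are called **optional**. We assign to cell $i$ those between

- $B_i$ and $\mathbf C_i\cup\mathbf C_i^+$,
- $W_i$ and $\{c_i^0,c_i^1,D_i\}\cup\mathbf h_i^+$,
- $D_i$ and $\{c_i^0,c_i^1\}$,
- $s_i$ and $\{D_j:j\in Suc(i)\}$.

By (L1), every MAG that is Markov for a locking distribution contains all other adjacencies of $\mathcal H$.

The **guards** of cell $i$ are its protected pairs, together with all pairs that are nonadjacent in $\mathcal H$, contain a probe, and lie in the cells $\{i\}\cup Suc(i)$. In a MAG $\mathcal M$, cell $i$ is **intact** if none of its guards is an edge. It is **open** if $c_i^\tau\preceq D_i$ for some $\tau$.

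**Lemma 3.** Let $\mathcal M$ be a MAG that is Markov for a locking distribution, and let cell $i$ be intact.

(1) If $c_i^\tau\preceq D_i$, then $c_i^\tau$ and $B_i$ are nonadjacent in $\mathcal M$, and every successor of $i$ is open.

(2) If neither $i$ nor any of its successors is open, then $\mathcal M$ contains every optional adjacency of cell $i$.

*In words*: an edge can be removed only by opening a cell. Opening spreads to all successors, and each open cell gives up one of its two edges between a twin and $B_i$. By (1), only one of these choices is valid for a given key.

**Example 1.** Arrange $n$ cells in a directed cycle. Every MAG $\mathcal M$ with $\mathcal I(\mathcal H)\subsetneq\mathcal I(\mathcal M)\subseteq\mathcal I(\mathcal G_\sigma)$ has all cells intact and misses an edge of $\mathcal H$ (see fact (F3) in the Appendix). So all cells are open. Hence $\mathcal M$ misses at least $n$ edges, and its skeleton determines $\sigma$.

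## 4 Reducing 3-SAT to C-PRUNE

Let $\varphi$ be a formula in $n$ variables, with three distinct variables per clause and each variable in at most four clauses. Satisfiability of such formulas is NP-complete (Tovey, 1984).

Take the directed cycle on cells $1,\dots,3n$, and identify the variables with the cells $3,6,\dots,3n$. A key then gives a truth assignment. For a clause $K$ and a variable $t$ in it, let $a(K,t)$ be the value that makes the literal false. Put

$$\mathbf X_K=\{c_t^{a(K,t)}:t\in K\},\qquad \mathbf Y_K=\{B_t:t\in K\}.$$

Link the three nodes of each $\mathbf X_K$ pairwise, and let $\mathcal H$ be the resulting locked model. Its degree is bounded by an absolute constant.

Both $\mathbf X_K$ and $\mathbf Y_K$ are bidirected triangles in $\mathcal H$ and in every $\mathcal G_\sigma$. By (1), if $\sigma$ satisfies $K$, then $\mathcal G_\sigma$ keeps an edge between the two triangles.

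The distribution $p_\varphi$ is a product of independent components. The value of a node is the tuple of its values in the components that mention it. A conditional independence then holds in $p_\varphi$ exactly when it holds in every component, as in Geiger and Pearl (1993). The components are:

1. A binary distribution faithful to $\mathcal G_\cap$. To obtain one, replace each bidirected edge by a latent parent and apply Meek (1995).
2. For each $j\in Suc(i)$ and each $y\in\{s_i,W_i,c_j^0\}$, a fair bit shared by the nodes of $\{D_j,c_j^0,c_j^1,y\}$.
3. For each $j\in Suc(i)$, two independent fair bits $b,b'$. The nodes $D_j,c_j^0,c_j^1$ receive $b$, the probe $z(s_i)$ receives $b'$, and $s_i$ receives $b\oplus b'$.
4. For each clause $K$, a uniformly random vector of even parity on the six nodes of $\mathbf X_K\cup\mathbf Y_K$.

Each node occurs in a bounded number of components. The oracle runs one $m$-separation test and inspects linearly many tables of constant size. It can be written down in polynomial time, without the numerical parameters of component 1.

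**Lemma 4.** The distribution $p_\varphi$ is locking, and $\mathcal H$ is Markov for it. If $\sigma$ satisfies $\varphi$, then $\mathcal G_\sigma$ is also Markov for it.

**Lemma 5.** If a proper submodel of $\mathcal H$ is Markov for $p_\varphi$, then $\varphi$ is satisfiable.

*Proof of Theorem 1.* By Lemma 4, $(\mathcal H,p_\varphi)$ is an instance of C-PRUNE. If $\sigma$ satisfies $\varphi$, then the completion of $\mathcal G_\sigma$ is a Markov proper submodel, by Lemmas 2 and 4. Lemma 5 gives the converse. □

It follows that reducing a given sparse Markov MAG to an inclusion-minimal Markov submodel is NP-hard too. For DAGs, repeating the test of §2 does this in polynomial time.

## 5 Exponential neighborhoods under faithfulness

An improvement need not be a submodel, so it may add guard edges in order to remove optional ones. We make that trade unprofitable in two steps. An expander gives every small set of open cells a large boundary. Copying nodes then makes guards more expensive than optional edges. The copies play the role that unequal numbers of states play in Chickering et al. (2004).

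There are constants $d$ and $0<\alpha<1$ such that, for infinitely many $n$, some $d$-regular bipartite graph on $n$ vertices has the following property: every set $U$ with $|U|\le\alpha n$ has at least $2|U|$ neighbors (see Hoory et al., 2006). Direct each edge both ways and use no links. As the graph has no triangles, this is a cell system.

Each cell has $q=5d+8$ optional adjacencies. Put

$$m=q(d+1)(2d+3).$$

Replace the upper nodes of each cell $i$ by $m$ **units**. A unit has one copy of $W_i$, and $m$ copies each of $A_i$, $B_i$ and $D_i$. Replace every probe by $m^3$ copies, and keep the other lower nodes. The total number of nodes is $N=\kappa n$ for a constant $\kappa$.

A **transversal** contains one copy of every original node, with the four upper nodes of each cell taken from the same unit. Two nodes are **compatible** if they lie in a common transversal.

Define $\widehat{\mathcal H}$ and $\widehat{\mathcal G}_\sigma$ as follows. A compatible pair has the same edge, if any, as its originals have in $\mathcal H$ or $\mathcal G_\sigma$. An incompatible pair is joined by $\leftrightarrow$. Incompatible nodes belong to the same cell, so degrees remain bounded.

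Let $p_\sigma$ be a Gaussian distribution faithful to $\widehat{\mathcal G}_\sigma$. One exists by Richardson and Spirtes (2002).

**Lemma 6.** $\widehat{\mathcal H}$ is a MAG and is Markov for every $p_\sigma$. The skeleton of the completion of $\widehat{\mathcal G}_\sigma$ is contained in that of $\widehat{\mathcal H}$ and has at least $n$ fewer edges. Each $p_\sigma$ is locking on every transversal.

**Lemma 7.** If a MAG $\mathcal M$ is Markov for some $p_\sigma$ and $|\mathcal M|<|\widehat{\mathcal H}|$, then on some transversal more than $\alpha n$ cells are both intact and open.

*Proof of Theorem 2.* Take $\widehat{\mathcal H}$, the family of all $2^n$ distributions $p_\sigma$, and $\gamma=\alpha/\kappa$. Lemma 6 gives properties 1 and 2.

Let $\mathcal M$ have fewer edges than $\widehat{\mathcal H}$ and be Markov for at least one member. By Lemmas 7 and 3(1), more than $\alpha n$ cells $i$ have a twin $c_i^{\tau_i}$ that is nonadjacent in $\mathcal M$ to a copy of $B_i$. If $\sigma_i\neq\tau_i$, then by (1) these two nodes are adjacent in $\widehat{\mathcal G}_\sigma$, and $\mathcal M$ is not Markov for $p_\sigma$. So $\mathcal M$ is Markov for at most a fraction $2^{-\alpha n}=2^{-\gamma N}$ of the family. □

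*Proof of Corollary 1.* Take a Gaussian distribution faithful to $\widehat{\mathcal H}$ itself, and any run from the complete graph. If it stops outside the class of $\widehat{\mathcal H}$, we are done.

Otherwise its last state has $|\widehat{\mathcal H}|$ edges. Every state $\mathcal M$ of the run satisfies $\mathcal I(\mathcal M)\subseteq\mathcal I(\widehat{\mathcal H})$, so its moves are also improvements for every $p_\sigma$. The list at the last state has fewer than $2^{\gamma N}$ entries. By property 3 and a union bound, it contains no improvement for some $p_\sigma$. For that distribution the same run stops with at least $\gamma N$ edges too many. □

**Size of the bound**

The order $2^{\Theta(N)}$ is exact for states of bounded degree. If $\mathcal H$ is Markov and has degree $\le k$, then the true MAG is one of at most $5^{kN/2}$ graphs obtained by deleting or reorienting its edges.

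The theorem also limits lookahead. Under a rule with lists of size at most $N^c$, at most $(N^c+1)^t$ models are reachable in $t$ moves. For some member of the family, reaching any improvement on $\widehat{\mathcal H}$ therefore takes $\Omega(N/\log N)$ moves, even if the intermediate models may have any score.

## 6 Discussion

Allowing bidirected edges makes sparse faithful models learnable in polynomial time. It also destroys the property that makes Bayesian networks easy to prune. In our examples, every way of simplifying the model commits to linearly many binary choices. Under faithfulness, separate independence tests reveal these choices one at a time, as they do for FCI+. A list fixed by the current model has to guess them together. Without faithfulness, the choices can be made to encode a satisfying assignment.

The results have limits. The degree bounds are large and have not been optimized. The distributions in Theorem 1 contain deterministic relations, and we do not know whether C-PRUNE is hard for strictly positive distributions.

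Corollary 1 concerns the guarantee that every run succeeds, with lists determined by the current model. It does not exclude a search that avoids locked models through a particular choice among improvements, or one that uses the data to build its lists or to move between models with equally many edges. It shows that a polynomial greedy search over MAGs from the complete graph needs some such additional ingredient.

## Appendix A. Proofs

We use the following facts.

**(F1)** In an ancestral graph, a path that $m$-connects $X$ and $Y$ given $\mathbf Z$ contains only nodes anterior to $\{X,Y\}\cup\mathbf Z$. In a MAG, nonadjacent nodes are separated by the other nodes anterior to them (Richardson and Spirtes, 2002).

**(F2)** The separations of an ancestral graph form a compositional graphoid, so they satisfy the intersection and composition axioms. A compositional graphoid contains all separations of a MAG as soon as it contains the statement in (F1) for each nonadjacent pair (Sadeghi and Lauritzen, 2014).

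**(F3)** The skeleton of a proper submodel of a MAG $\mathcal H$ is a proper subgraph of the skeleton of $\mathcal H$. Containment follows from maximality. For strictness, recall that MAGs with the same skeleton are equivalent if they agree on unshielded colliders and on the colliders of common discriminating paths (Spirtes and Richardson, 1996). Each of these is determined by any one separating set for the endpoints, and nested models share such a set.

From (F1) we get a **cut criterion** for graphs without undirected edges. Let $\mathbf R$ be closed under ancestors and contain $\{X,Y\}\cup\mathbf Z$. Let $\mathbf S\subset\mathbf R$ contain exactly one of $X,Y$. If every edge between $\mathbf S$ and $\mathbf R\setminus\mathbf S$ is directed with its tail in $\mathbf Z$, then $\mathbf Z$ separates $X$ and $Y$. Indeed, a connecting path would use such an edge, and so have a noncollider in $\mathbf Z$.

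Unless stated otherwise, $j$ ranges over $Suc(i)$.

**Lemma 1.** *(two rules)*

*Proof.* Rule (1) is part of (F1). In rule (2), $X\preceq a$ would give $b\preceq Y$, and $a\preceq b$ would give $a\preceq X$. Symmetrically, $Y\not\preceq b$ and $b\not\preceq a$. So consecutive nodes are incomparable, and the path is $X\leftrightarrow a\leftrightarrow b\leftrightarrow Y$. It is connecting given the set in rule (1), a contradiction. □

**Lemma 2.** *(every key gives a submodel)*

*Proof.* The tables show that $\mathcal H$ and $\mathcal G_\sigma$ are acyclic and that no node is a spouse of one of its ancestors. In $\mathcal H$ every proper ancestor is a parent. Let $X,Y$ be nonadjacent in $\mathcal H$, and put

$$\mathbf P=An_{\mathcal H}(\{X,Y\}),\qquad \mathbf Z=\mathbf P\setminus\{X,Y\},\qquad \mathbf R=An_{\mathcal G_\sigma}(\mathbf P).$$

We show that $\mathbf Z$ separates $X$ and $Y$ in both graphs. This proves that $\mathcal H$ is maximal, and then (F2) gives the inclusion.

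*Distant upper nodes.* Let $X,Y$ be upper nodes whose cells are at distance $\ge4$. The upper nodes that $X$ contributes to $\mathbf R$ are in its own cell, and the lower ones are within distance 1. The same holds for $Y$. In both graphs, lower–lower edges span distance at most 1, upper–lower edges at most 2, and upper–upper edges at most 3. So the two contributions are disjoint and have no edges between them.

It remains to treat protected pairs and pairs that contain a lower node.

*Separation in $\mathcal H$.* A connecting path would lie in $\mathbf P$ and have only colliders in its interior. Neither endpoint is an ancestor of the other, so all its edges would be bidirected. The node following $X$ would be a parent of $Y$.

- If $Y$ is a lower node, that parent is some $h_i$. All spouses of $h_i$ are childless, and $Y$ is not one of them. So $X$ is its only spouse in $\mathbf P$, and the path cannot continue.
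- For $(A_i,B_i)$, the only parent of $B_i$ is $v_i$, which is not a spouse of $A_i$.
- For $(D_i,B_i)$, the node $v_i$ has no spouse in $\mathbf P$ except $D_i$.
- For $(X,D_j)$ with $X\in\{W_i,A_i\}$, we have $\mathbf P=\{X,W_i,D_j\}\cup\mathbf C_i^+\cup\mathbf h_i^+\cup\mathbf u_j^-$. A bidirected edge within $\mathbf P$ that leaves $\{D_j\}\cup\mathbf C_i^+\cup\mathbf h_i^+$ would have to be $s_l\leftrightarrow u_l$, with $l\in Suc(i)$ and $j\in Suc(l)$. Definition 1 excludes this.

*Separation in $\mathcal G_\sigma$.* The lower nodes are closed under ancestors and induce the same subgraph in both graphs. This settles pairs of lower nodes.

Next let $X$ be upper and $Y$ lower. Apply the cut criterion with the following sets.

| $X$ | $\mathbf S$ | Tails of crossing edges |
|---|---|---|
| $W_i$ or $A_i$ | $\{X,W_i,s_i\}\cup\mathbf C_i^+$ | $\mathbf h_i^+$ |
| $B_i$ | $\{B_i,W_i,s_i\}$ | $v_i$ |
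| $D_i$ | $\{D_i,s_i,c_i^{\sigma_i}\}$ | $h_i,\ \mathbf u_i^-$ |

In each row, $\mathbf R\setminus\mathbf S$ consists of the listed tails, the node $Y$, and the parent of $Y$ if it has one. The listed tails lie in $\mathbf Z$ and have no spouse in $\mathbf S$. Every lower node that is in $\mathbf S$, or adjacent to $\mathbf S$ in $\mathcal G_\sigma$, is adjacent to $X$ in $\mathcal H$. So $Y$ is not such a node. Finally, if an $h$-node has a spouse in $\mathbf S$, then its twins are adjacent to $X$ in $\mathcal H$, so it is not the parent of $Y$.

For protected pairs we use the following sets.

- For $(A_i,B_i)$ we have $\mathbf R=\mathbf P\cup\{s_i\}$. Take $\mathbf S=\{B_i\}\cup\mathbf h_i^+$. The crossing edges are $v_i\to B_i$, $W_i\to B_i$, $h_j\to A_i$ and $h_j\to c_j^\tau$.
- For $(D_i,B_i)$ we have $\mathbf R=\mathbf P\cup\{W_i,c_i^{\sigma_i}\}$. Take $\mathbf S=\{D_i,c_i^{\sigma_i},v_i,s_i\}$. The crossing edges are $v_i\to B_i$, $s_i\to W_i$, and arcs out of $h_i$ and $\mathbf u_i^-$.
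- For $(W_i,D_j)$ and $(A_i,D_j)$ we have $\mathbf R=\mathbf P\cup\{s_i\}$. Take $\mathbf S=\{D_j\}$. All parents of $D_j$ lie in $\mathbf Z$. Its lower spouses are $v_j$, $u_j$, probes, nodes in successors of $j$, and twins linked to cell $j$. None is in $\mathbf R$, by Definition 1 and the condition on links.

Finally, the cut $\mathbf S=\{B_i\}$ in $\{B_i,W_i,s_i,v_i\}$ separates $s_i$ from $B_i$ given $\{W_i,v_i\}$. □

**Lemma 3.** *(opening spreads)*

*Proof.* Paths written with arrows are paths of $\mathcal G_\cap$, while $\preceq$ refers to $\mathcal M$. By Lemma 1(1) and (L1), two nodes that are nonadjacent in $\mathcal M$ cannot be connected in $\mathcal G_\cap$ given the other nodes anterior to them. The same reasoning applies to the dependencies in (L2).

In particular, let $(z,Y)$ be a guard. Suppose that $\mathcal G_\cap$ has an edge $z\leftrightarrow x$ and an edge from $Y$ with an arrowhead at $x$. Then neither $x$ nor any other descendant of $x$ in $\mathcal G_\cap$ is anterior to $Y$. This gives:

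- (a) Two spouses in $\mathbf C_i\cup\mathbf C_i^+$ are incomparable, by their probes. Also $s_i\not\preceq z(s_i)$, by the probe $z'(s_i)$.
- (b) $u_i\not\preceq A_i$ and $v_i\not\preceq D_i$, by the probes $z(u_i)$ and $z(v_i)$.
- (c) No twin of $i$ or $j$ is anterior to $B_i$, and no twin of $j$ is anterior to $D_i$. Here we use $z(h_i)$ and $z(h_j)$.
- (d) $W_i$ is anterior to no node of $\mathbf C_i\cup\mathbf C_i^+$. For a twin $c$ use $z(s_i)\leftrightarrow s_i\leftrightarrow c$. For the remaining nodes use $z(s_j)\leftrightarrow W_i\leftarrow s_i$ and $z(s_i)\leftrightarrow W_i\leftrightarrow s_j$.

*Step 1: if $W_i\preceq B_i$, then every successor is open.* By the guard $(W_i,D_j)$ and (L2), some twin of $j$ is anterior to $W_i$ or to $D_j$. The first alternative contradicts (c).

*Step 2: if $s_i\preceq A_i$, then every successor is open.* Suppose that $j$ is not open. By (a) and (L2), $D_j$ is adjacent in $\mathcal M$ to $s_i$ and to both twins of $j$.

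The guard $(A_i,D_j)$, the path $A_i\leftrightarrow u_i\to D_j$ and (b) give $u_i\preceq D_j$. Lemma 1(2), applied to $\langle A_i,u_i,s_i,D_j\rangle$, now forces $s_i\preceq D_j$.

By the guard $(z(s_i),D_j)$ and (L2), some twin $c$ of $j$ is anterior to $z(s_i)$. In view of (a), the path $\langle z(s_i),s_i,c,D_j\rangle$ contradicts Lemma 1(2).

*Step 3: if $s_i\preceq B_i$, then every successor is open.* By Steps 1 and 2 we may assume $W_i\not\preceq B_i$ and $s_i\not\preceq A_i$. The guard $(A_i,B_i)$ and the path $A_i\leftarrow W_i\to B_i$ give $W_i\preceq A_i$. Then $\langle A_i,s_i,W_i,B_i\rangle$ contradicts Lemma 1(2).

*Part (1).* The guard $(D_i,B_i)$, the path $D_i\leftrightarrow v_i\to B_i$ and (b) give $v_i\preceq B_i$. By (c), $c_i^\tau\not\preceq B_i$. If $c_i^\tau$ and $B_i$ were adjacent, then $\langle D_i,v_i,c_i^\tau,B_i\rangle$ would contradict Lemma 1(2).

So they are nonadjacent, and the path $c_i^\tau\leftrightarrow s_i\to W_i\to B_i$ must be blocked. By (a) and (d), this means $s_i\preceq B_i$ or $W_i\preceq B_i$. Apply Step 3 or Step 1.

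*Part (2).* By Steps 1–3 we have $W_i\not\preceq B_i$, $s_i\not\preceq A_i$ and $s_i\not\preceq B_i$. As in Step 3, $W_i\preceq A_i$, and hence $s_i\not\preceq W_i$. As in Step 1, each successor $j$ has a twin $c_j^*\preceq W_i$.

Together with (a) and (d), this makes each of the following paths connecting given the nodes anterior to its endpoints:

$$B_i\leftarrow W_i\leftarrow s_i,\qquad B_i\leftarrow W_i\leftarrow s_i\leftrightarrow c_i^\tau,\qquad B_i\leftarrow W_i\leftrightarrow y\quad(y\in\mathbf C_i^+),$$

$$W_i\leftarrow s_i\leftrightarrow c_i^\tau,\qquad W_i\leftrightarrow c_j^*\leftarrow h_j.$$

Their endpoints are therefore adjacent in $\mathcal M$. The pairs $(D_i,c_i^\tau)$ and $(s_i,D_j)$ are adjacent by (a) and (L2), because $i$ and $j$ are not open.

Only $(W_i,D_i)$ remains. If this pair were nonadjacent, the path $W_i\leftarrow s_i\to D_i$ would give $s_i\preceq D_i$. By (c), $c_j^*\not\preceq D_i$. Then $\langle W_i,s_i,c_j^*,D_i\rangle$ contradicts Lemma 1(2). □

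**Lemma 4.** *(satisfying keys fit)*

*Proof.* Component 1 gives (L1), and components 2 and 3 give (L2).

Every $\mathcal G_\sigma$ is Markov for component 1, since it contains $\mathcal G_\cap$. A component of type 2 or 3 is generated by the arc $c_j^{\sigma_j}\to D_j$ together with latent bits. Each latent bit feeds a set of nodes that are pairwise spouses in $\mathcal G_\sigma$: either $\{c_j^0,c_j^1,y\}$ with $y\in\{s_i,W_i,c_j^0\}$, or $\{s_i,z(s_i)\}$. The latent projection of this DAG is a subgraph of $\mathcal G_\sigma$. So every $\mathcal G_\sigma$ is Markov for components 1–3, and by Lemma 2 so is $\mathcal H$.

Consider the parity component on $\mathbf Q=\mathbf X_K\cup\mathbf Y_K$. Disjoint sets $\mathbf X,\mathbf Y$ are dependent given $\mathbf Z$ only if both meet $\mathbf Q$ and $\mathbf Q\subseteq\mathbf X\cup\mathbf Y\cup\mathbf Z$. If the bidirected edges within $\mathbf Q$ connect it, then a shortest such path from $\mathbf X$ to $\mathbf Y$ has its interior in $\mathbf Z$, and is connecting. The set $\mathbf Q$ is connected in this way in $\mathcal H$, and in $\mathcal G_\sigma$ whenever $\sigma$ satisfies $K$. □

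**Lemma 5.** *(a submodel yields an assignment)*

*Proof.* Let $\mathcal M$ be a Markov proper submodel. By (F3), all cells are intact and some edge of $\mathcal H$ is missing. That edge is optional. By Lemma 3(2) some cell is open, and by Lemma 3(1) all cells are open.

*Choosing the key.* Fix a cell $t$. Let $\mathbf U$ be the set of nodes other than $D_t$ that are anterior to $D_t$, and let $\mathbf T\neq\varnothing$ be the set of twins of $t$ in $\mathbf U$.

Suppose that no node of $\mathbf T$ is adjacent to $D_t$. Then $\mathbf U\setminus\{c\}$ separates $D_t$ from $c$ for each $c\in\mathbf T$. By the intersection axiom for $\mathcal M$, the set $\mathbf U\setminus\mathbf T$ separates $D_t$ from $\mathbf T$. This contradicts (L2).

So we can choose $\sigma_t$ such that $c_t^{\sigma_t}$ is both adjacent and anterior to $D_t$. The edge between them has a tail at $c_t^{\sigma_t}$.

*Checking a clause.* Fix a clause $K$ and put

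$$\mathbf Z=\bigcup_{t\in K}\{s_t,h_t,v_t,u_{t-1}\}.$$

Let $t\in K$, and let $Y$ be either $D_t$ or a twin of another cell in $K$. The set $\mathbf R=\mathbf Z\cup\{B_t,Y\}$ is closed under ancestors in $\mathcal H$.

Variable cells are multiples of three, and cell $t+1$ has no links, so $\mathbf E_t\cap\mathbf R=\{s_t\}$. The only possible edges of $\mathcal H$ that leave $\{B_t,s_t,h_t\}$ within $\mathbf R$ are therefore $v_t\to B_t$, $s_t\to D_t$ and $h_t\to D_t$. By the cut criterion, $\mathbf Z$ separates $B_t$ from $Y$ in $\mathcal H$, and hence in $\mathcal M$.

In $\mathcal M$ the set $\mathbf Z$ also separates $B_t$ from $c_t^{\sigma_t}$. Otherwise a connecting path would either pass through $D_t$, or extend to $D_t$ with $c_t^{\sigma_t}\notin\mathbf Z$ as a noncollider. In both cases $B_t$ would be connected to $D_t$.

By composition, $\mathbf Z$ separates $\mathbf Y_K$ from $\{c_t^{\sigma_t}:t\in K\}$ in $\mathcal M$. If $\sigma$ falsifies $K$, the latter set is $\mathbf X_K$. But the parity component of $K$ makes $\mathbf X_K$ and $\mathbf Y_K$ dependent given $\mathbf Z$. So $\sigma$ satisfies every clause. □

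**Lemma 6.** *(copying preserves the construction)*

*Proof.* Every transversal is closed under ancestors in $\widehat{\mathcal H}$ and $\widehat{\mathcal G}_\sigma$, and induces copies of $\mathcal H$ and $\mathcal G_\sigma$. So incompatible nodes are never ancestors of each other, and both graphs are ancestral.

A pair that is nonadjacent in $\widehat{\mathcal H}$ lies in a transversal. By (F1) and Lemma 2, its other $\widehat{\mathcal H}$-ancestors separate it in both graphs. Hence $\widehat{\mathcal H}$ is maximal, and by (F2) it is Markov for $p_\sigma$.

The skeleton of the completion of $\widehat{\mathcal G}_\sigma$ is therefore contained in that of $\widehat{\mathcal H}$. By Lemma 2 it omits the edges between $s_i$ and the copies of $B_i$, in every cell.

Finally, a connecting path inside a transversal remains connecting when nodes outside the transversal are added to the conditioning set. This gives (L1) and (L2). □

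**Lemma 7.** *(small openings do not pay)*

*Proof.* For a pair $e$ of original nodes, let $\mu(e)$ be the number of compatible pairs of their copies.

If $e$ is optional, then $\mu(e)\le m^2$. Such a pair is either $(W_i,D_i)$, whose copies must share a unit, or consists of an upper node and an uncopied lower node.

If $e$ is a guard, then $\mu(e)\ge m^3$. The pairs $(A_i,B_i)$, $(D_i,B_i)$ and $(W_i,D_j)$ have $\mu=m^3$, the pair $(A_i,D_j)$ has $\mu=m^4$, and a probe alone has $m^3$ copies.

For a transversal $T$, let $f(T)$ be the sum of $\mu(e)$ over the adjacencies that $\mathcal M$ adds to $\mathcal H$ on $T$, minus the same sum over those it omits. Incompatible pairs are adjacent in $\widehat{\mathcal G}_\sigma$, and so in both $\mathcal M$ and $\widehat{\mathcal H}$. A uniformly random transversal contains each compatible pair of copies of $e$ with probability $1/\mu(e)$. Therefore

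$$\mathbb E\,f(T)=|\mathcal M|-|\widehat{\mathcal H}|<0 .$$

Fix $T$ with $f(T)<0$. On $T$, let $b$ be the number of cells that are not intact, let $o$ be the number of open cells, and let $U$ be the set of cells that are both intact and open.

A pair is a guard of at most $d+1$ cells. By Lemma 3(2), at most $b+(d+1)o$ cells omit an optional adjacency. Hence

$$f(T)\ \ge\ \frac{m^3b}{d+1}-qm^2\big(b+(d+1)o\big).$$

Suppose that $|U|\le\alpha n$. By Lemma 3(1), all successors of cells in $U$ are open. Expansion gives $2|U|\le o\le|U|+b$, so $o\le2b$. Then

$$f(T)\ \ge\ m^2b\left(\frac{m}{d+1}-q(2d+3)\right)=0,$$

a contradiction. □
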